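# Secure and Private Source Coding with Many Gaussian Measurements: A Constant-Gap Region and the Logarithmic Cost of Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secure and private source coding is studied for $m$ separate encoders that measure a scalar Gaussian remote source in independent Gaussian noises of equal variance. Each encoder shares an independent private key with a decoder, which reconstructs all measurements under average squared error. The decoder and an eavesdropper have Gaussian side information of arbitrary quality. Three results are proved.

1. For every $m$, key rate, and choice of variances, the region of sum rate, secrecy leakage, privacy leakage, and distortion is determined up to an absolute additive constant in the three rates.
2. Fix a finite rate per encoder and a distortion that is strictly above the rate-distortion limit and differs from the noise variance. The least privacy leakage rate, and the least total key rate that removes it, are determined up to $o(1)$ as $m\to\infty$. This key rate is bounded for distortions above the noise variance. Below it, the key rate is $\frac{\theta}{2}\log m+\frac{1-\theta}{2}\log\log m$ plus a constant, with $\theta$ and the constant explicit.
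3. For two encoders, a weak remote source, and no key or side information, Gaussian test channels are strictly suboptimal for privacy.

## I. Introduction

Suppose that many sensors measure one physical quantity and report to a decoder over public links. Their separate compression is a distributed source coding problem [3], [4]. What an eavesdropper learns from the links can be limited by decoder side information [5], [6], by a private key [7], or by both [8]. Günlü, Schaefer, Boche, and Poor [1] modeled the measured quantity as a remote source. They distinguished the *secrecy leakage*, about the measurements, from the *privacy leakage*, about the remote source. Unlike in the CEO problem [9] and its secure version [10], the decoder wants the measurements, and the remote source is to be hidden. The model in [1] has one encoder, and its Gaussian case is evaluated without a key and with the better side information at the eavesdropper. The sequel [2] gives inner and outer bounds for two encoders.

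The remote source is what all sensors have in common, so a basic question is how its leakage grows with the network. An encoder with access to all $m$ Gaussian measurements could keep the leakage bounded. It would describe their deviations from the sample mean, which are independent of the remote source, and describe the mean at a rate that does not grow with $m$. Separate encoders cannot form these deviations. With standard quantization and binning [4] they leak $\frac12\log m+O(1)$ when the distortion is below the noise variance. Can other codes avoid this growth?

The closest converse results concern the communication rate. The minimum sum rate of our source was found by Wagner, Tavildar, and Viswanath [11] and rederived in [12]. Its behavior for many encoders is studied in [13], where the noise variance also appears as a critical distortion. Leakages of Gaussian schemes in a related multi-agent model are computed in [14]. The key step in [11] is Oohama's inequality [15], which bounds the information about the remote source from *above*. Privacy requires a bound from below. To our knowledge, the growth of the least privacy leakage was not known.

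We show that, below the noise variance, logarithmic growth is unavoidable, and we find its coefficient and the next two terms (Theorem 2). The coefficient decreases with the communication rate. Thus rate and privacy conflict, whereas one test channel minimizes both in [1, Lemma 2]. For every $m$, we determine the whole region, with keys and side information, to within a constant (Theorem 1). This constant cannot be zero for Gaussian test channels (Theorem 3), although they attain the minimum sum rate exactly [11].

The converse reruns one randomly chosen encoder on fresh noise and linearizes the decoder's response. The effective rank of the linear part bounds the fraction of directions in which the remote source is exposed, at each resolution from $1/m$ to a constant. We sum over resolutions with the I-MMSE relation [16], in the spirit of MMSE dimension [17].

## II. System Model

Logarithms are natural, $[a]^+=\max\{a,0\}$, and $\log^+a=[\log a]^+$. All sequences are i.i.d. in time. The remote source is $X\sim\mathcal N(0,P)$ with $P>0$, and its measurements are
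$$\tilde X_j=X+N_j\ \ (1\le j\le m),\qquad Y=a_yX+N_y,\qquad Z=a_zX+N_z.\tag{1}$$
The $N_j$ are standard Gaussian, which is a normalization. The pair $(N_y,N_z)$ is Gaussian, and $X,N_1,\dots,N_m,(N_y,N_z)$ are independent. The side information enters only through
$$s_y=\operatorname{Var}(X|Y),\qquad s_z=\operatorname{Var}(X|Z),$$
which can be any numbers in $(0,P]$. A symbol such as $\tilde X$, $K$, or $W$ without its index $j$ denotes the whole $m$-tuple.

As in [2], the keys $K_j$ are uniform, mutually independent, and independent of the sources. Encoder $j$, which may use private randomness, maps $(\tilde X_j^n,K_j)$ to an index $W_j$. The decoder computes estimates $\hat X_j^n$ from $(W,K,Y^n)$. The eavesdropper (Eve) observes $(W,Z^n)$.

**Definition 1.** A tuple $(R_{\rm w},R_{\rm s},R_\ell,D)\in\mathbb R^4_{\ge0}$ is *achievable* with total key rate $R_0\geq0$ if, for every $\delta>0$, some code of some length $n$ with $H(K)\le n(R_0+\delta)$ satisfies
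$$\textstyle\sum_j\log|\mathcal W_j|\le n(R_{\rm w}+\delta)\qquad\text{(storage)}\tag{2}$$
$$I(\tilde X^n;W|Z^n)\le n(R_{\rm s}+\delta)\qquad\text{(secrecy)}\tag{3}$$
$$I(X^n;W|Z^n)\le n(R_\ell+\delta)\qquad\text{(privacy)}\tag{4}$$
$$\textstyle\frac1{mn}\sum_j\mathbb E|\tilde X_j^n-\hat X_j^n|^2\le D+\delta\qquad\text{(distortion)}.\tag{5}$$
The region $\mathcal R$ is the set of achievable tuples. ◊

All rates are totals for the network. Our schemes divide the communication and key rates equally among the encoders, and our converses allow any division.

## III. Secure and Private Source Coding Regions

### A. Any Number of Encoders

Let $\beta\in[0,1)$ be a time-sharing random variable, and let the $\Theta_j$ be independent standard Gaussian variables. Consider the Gaussian test channels
$$U_j=\sqrt\beta\,\tilde X_j+\sqrt{1-\beta}\,\Theta_j.\tag{6}$$
Define
$$\psi(x)=\frac12\log\frac1{1-x},\qquad \Lambda_\beta(s)=\frac12\mathbb E\log(1+ms\beta),\tag{7}$$
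$$\Delta_\beta=\mathbb E\Big[1-\beta+\frac{(1-\beta)^2}{1/s_y+m\beta}\Big].\tag{8}$$
Given $\beta$, the quantities $I(\tilde X_j;U_j|X)$, $I(X;U|Y)$, and $\operatorname{Var}(\tilde X_j|U,Y)$ have averages $\mathbb E\psi(\beta)$, $\Lambda_\beta(s_y)$, and $\Delta_\beta$, respectively.

Let $\mathcal G$ be the set of nonnegative tuples that satisfy, for some $\beta$ taking at most two values,
$$R_{\rm w}\ge m\mathbb E\psi(\beta)+\Lambda_\beta(s_y),\qquad D\ge\Delta_\beta,\tag{9}$$
$$R_{\rm s}\ge m\mathbb E\psi(\beta)+\Lambda_\beta(s^*)-R_0,\tag{10}$$
$$R_\ell\ge\Lambda_\beta(s^*)-R_0,\tag{11}$$
where, with $1/0=\infty$,
$$s^*=\min\big\{s_y,\max\{s_z,1/R_{\rm s}\}\big\}.\tag{12}$$

**Theorem 1.** *The following hold for all $m$, $P$, $s_y$, $s_z$, and $R_0$.*

*(a) If $(R_{\rm w},R_{\rm s},R_\ell,D)\in\mathcal G$, then $(R_{\rm w},R_{\rm s}+\frac12\log2,R_\ell+\frac12\log2,D)\in\mathcal R$. If $s_z\ge s_y$, then $\mathcal G\subseteq\mathcal R$.*

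*(b) If $(R_{\rm w},R_{\rm s},R_\ell,D)\in\mathcal R$, then $(R_{\rm w}+16,R_{\rm s}+16,R_\ell+16,D)\in\mathcal G$.*

The proof is in Section V. The constant 16 is large and has not been optimized. Its significance is that it applies to the whole network and does not grow with $m$.

### B. Large Networks

Fix $P,s_y,s_z$, a rate per encoder $0<R<\infty$, and a distortion $D>\exp(-2R)$. No smaller distortion than $\exp(-2R)$ is attainable, even if $X$ is known everywhere. Let $R_\ell^*(m,R_0)$ be the least achievable $R_\ell$ when $R_{\rm w}=mR$ and $R_{\rm s}$ is unrestricted.

For $D<1$, define $\theta_*,\lambda_*\in(0,1)$ and $c_*>0$ by
$$\theta_*\lambda_*=1-D,\qquad\theta_*\psi(\lambda_*)=R,\qquad 1/c_*=\lambda_*+(1-\lambda_*)\log(1-\lambda_*).\tag{13}$$
There is a unique solution, because $\psi(x)/x$ increases to infinity and $R>\psi(1-D)$. Set
$$L_m=\begin{cases}\dfrac12\log^+\dfrac{s_y}{D-1},&D>1,\\[3mm]\dfrac{\theta_*}2\log(\lambda_*s_ym)+\dfrac{1-\theta_*}2\big(1+\log(c_*s_y\log m)\big),&D<1,\end{cases}\tag{14}$$
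$$\Psi(x)=\frac12\log\Big(1+\min\{1,s_z/s_y\}\big(\exp(2x)-1\big)\Big).\tag{15}$$

**Theorem 2.** *Let $D>\exp(-2R)$ and $D\ne1$. As $m\to\infty$, uniformly in $R_0\ge0$,*
$$R_\ell^*(m,R_0)=\Psi\big([L_m-R_0]^+\big)+o(1).$$
*For every fixed $s_z$, the least total key rate for which $R_\ell^*=0$ is $L_m+o(1)$.*

The proof is in Section VI. For $D<1$, the asymptotically optimal scheme describes the measurements accurately for a fraction of about $\theta_*$ of the time. For the rest, it only locates $X$ to within a variance of order $1/\log m$. As $R$ grows from $\frac12\log(1/D)$ to infinity, $\theta_*$ falls from $1$ to $1-D$.

When Eve has the better side information, $\Psi$ is nonlinear. The key rate then cannot simply be subtracted from the keyless leakage, as is done in the first case of [1, Theorem 1]. Our proofs use no result from [1] or [2].

## IV. Non-Gaussian Test Channels

**Theorem 3.** *Let $m=2$, $s_y=s_z=P$, and $R_0=0$. For all sufficiently small $P$, some achievable pair $(R_\ell,D)$ is not attained by Gaussian test channels with time sharing, at any communication rate. In particular, $\mathcal R\ne\mathcal G$.*

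*Proof.* Replacing unequal parameters $\beta_1,\beta_2$ in (6) by their mean preserves the leakage and, by convexity, does not increase the average distortion. For constant $\beta$, put $x=\exp(2\Lambda)=1+2P\beta$. Then
$$\Delta=\frac{(1+2P)^2/x-x}{4P},$$
which is decreasing and convex in $\Lambda$. Hence every such test channel minimizes $\Lambda+\mu\Delta$ among all time-shared Gaussian ones, for some $0<\mu\le P$. By Lemma 1 below, with constant $V$ and $Q$, it suffices to lower this objective with another test channel.

We use a Hermite perturbation, following Abbe and Zheng [18]. Let $\mathrm H_k$ be the orthonormal Hermite polynomials and let $p=P/(1+P)$. Put
$$A_j=\frac{\tilde X_j}{\sqrt{1+P}},\qquad U_j=\frac{A_j+\Theta_j}{\sqrt2},\qquad \bar U_j=\frac{A_j-\Theta_j}{\sqrt2}.$$
This is a test channel of the form (6). Let $\pi_0$ be the joint law, under which all expectations below are taken, and let $\xi_j$ be $\mathrm H_3(\bar U_j)-\mathrm H_3(U_j)$ clipped to $[-M,M]$. Since $\xi_j$ is odd in $\Theta_j$, the law
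$$\pi_\epsilon=\pi_0(1+\epsilon\xi_1)(1+\epsilon\xi_2)$$
defines valid test channels for small $\epsilon$.

Keep the linear estimates $\hat X_j(U)$ that are optimal under $\pi_0$. The objective then equals the $\pi_\epsilon$-mean of
$$\Xi=\log\frac{\pi_0(U|X)}{\pi_0(U)}+\frac\mu2\sum_j\big(\tilde X_j-\hat X_j(U)\big)^2$$
plus the conditional relative entropy between $\pi_\epsilon(x|u)$ and $\pi_0(x|u)$. Under a sign change of all variables, $\Xi$ is even and $\xi_j$ is odd, so the term of order $\epsilon$ vanishes. The coefficient of $\epsilon^2$ is
$$\mathbb E[\xi_1\xi_2\Xi]+\frac12\mathbb E\Big(\mathbb E[\xi_1+\xi_2|X,U]-\mathbb E[\xi_1+\xi_2|U]\Big)^2.\tag{16}$$
It converges as $M\to\infty$, so we evaluate it without clipping.

Only the monomial $\Theta_1\Theta_2$ of the quadratic polynomial $\Xi$ contributes to the first term. As $U_1,U_2$ have correlation $p/2$, its coefficient is $-p/4+O(p^2)$. The distortion part contributes only $O(\mu p)$ to this coefficient. Gaussian integration by parts gives $\mathbb E[\xi_j\Theta_j|A_j]=-\sqrt{3/2}\,\mathrm H_2(A_j)$, so $\mathbb E[\xi_1\xi_2\Theta_1\Theta_2]=3p^2/2$. The first term of (16) is therefore $-3p^3/8+O(p^4)$.

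The functions $\mathrm H_3(U_j)$ cancel in the second term. The squared multiple correlation of $\bar U_j$ with $(X,U)$ is $p/(2-p)$, so $\mathbb E[\mathrm H_3(\bar U_j)|X,U]$ has second moment $(p/(2-p))^3$. The second term is thus at most $2(p/(2-p))^3=p^3/4+O(p^4)$.

Hence (16) is at most $-p^3/8+O(p^4)$. Choose $P$ small, then $M$ large, and then $\epsilon$ small. ∎

## V. Proof for Theorem 1

### A. Achievability Proof for Theorem 1

We use the two-layer encryption of [8] together with distributed random binning.

**Lemma 1.** *Let $Q$ be finite-valued and independent of the sources. Let the encoders use independent copies of one test channel that produces $(U_j,V_j)$ from $(\tilde X_j,Q)$, where $V_j-(U_j,Q)-\tilde X_j$ is a Markov chain and $I(\tilde X_j;U_j|Q)<\infty$. Then $\mathcal R$ contains the tuple*
$$R_{\rm w}=I(\tilde X;U|Y,Q),\qquad D=\mathbb E\operatorname{Var}(\tilde X_1|U,Y,Q),\tag{17}$$
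$$R_{\rm s}=I(\tilde X;V|Z,Q)+[I(\tilde X;U|V,Y,Q)-R_0]^+,\tag{18}$$
$$R_\ell=I(X;V|Z,Q)+[I(X;U|V,Y,Q)-R_0]^+.\tag{19}$$

*Proof.* All these quantities converge under increasingly fine quantization of $V_j$ and $(U_j,V_j)$. We may thus take $U_j$ finite-valued, $V_j$ a function of $U_j$, and the per-letter estimate bounded. The sequence $Q^n$ is public, and conditioning on it is implicit.

We need two standard properties of uniform random binning [19, Theorem 1 and Lemma 1]. An index whose rate is below the conditional entropy given a side variable is asymptotically uniform and independent of that variable, in total variation. Indices whose rates exceed the Slepian–Wolf bounds allow reliable decoding. Both follow from the law of large numbers for conditional log-probabilities, so the side variable may be continuous.

Assign independent bin indices as follows.

- To $V_j^n$, assign $F_j'$ of rate $[H(V_j|\tilde X_j)-\epsilon]^+$ and $M_j'$ of rate $\frac1mI(\tilde X;V|Y)+2\epsilon$.
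- To $U_j^n$, assign $F_j$ of rate $[H(U_j|V_j,\tilde X_j)-\epsilon]^+$, $M_j^a$ of rate $[I(\tilde X_j;U_j|V_j,X)-\epsilon]^+$, and $M_j^b$ of rate $\frac1mI(X;U|V,Y)+3\epsilon$.

The indices $(F',F)$ are public. Encoder $j$ sends $(M_j',M_j^a,M_j^b)$. It applies a one-time pad of rate $R_0/m$ first to $M_j^b$ and then, if key remains, to $M_j^a$.

**Communication Rate**: The sum rate is $I(\tilde X;U|Y)+O(m\epsilon)$. The total binning rates per encoder exceed $\frac1mH(V|Y)$ and $\frac1mH(U|V,Y)$. By symmetry among the encoders, all Slepian–Wolf constraints hold, so the decoder recovers $V^n$ and then $U^n$.

**Privacy Leakage Rate**: Give Eve $V^n$ and $M^a$. The pair $(F,M^a)$ is asymptotically independent of $(X^n,Z^n,V^n)$, so it leaks $o(n)$. Padded symbols leak nothing, and the unpadded part of $M^b$ leaks at most its length. This gives (19) up to $O(m\epsilon)$.

**Secrecy Leakage Rate**: Give Eve $V^n$. The index $F$ is asymptotically independent of $(\tilde X^n,Z^n,V^n)$, and the unpadded parts of $(M^a,M^b)$ leak at most their length. This gives (18) up to $O(m\epsilon)$.

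Now draw $(F',F)$ uniformly and independently of the sources, and let encoder $j$ sample $U_j^n$ from its conditional law given $(\tilde X_j^n,F_j',F_j)$. The joint law changes by $o(1)$ in total variation. The leakages conditioned on the public variables change by $o(n)$, since $\log|\mathcal W|=O(n)$. The distortion changes by $o(1)$, since it has a bounded second moment.

Each realization of the bins and public variables is a code. By Carathéodory's theorem, a mixture of at most four such codes has the same average leakages and distortion. Concatenating them completes the proof. ∎

To prove part (a), use (6) with $Q=\beta$. Let $V_j$ be a degraded version of $U_j$ that has the form (6) with a parameter $\alpha\le\beta$. If $s^*=s_y$, which includes the case $s_z\geq s_y$, then $\alpha=0$ gives (9)–(11).

Otherwise $s^*=\max\{s_z,1/R_{\rm s}\}$. Take $\alpha=\min\{\beta,1/(1+ms^*)\}$. Then
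$$m\mathbb E\psi(\alpha)\le\frac1{2s^*}\le R_{\rm s},\qquad\Lambda_\alpha(s_z)\le\frac12\log2,\qquad\Lambda_\beta(s_y)-\Lambda_\alpha(s_y)\le\Lambda_\beta(s^*).$$
The last bound holds because $\beta/\alpha\le1+ms^*\beta$ whenever $\beta>\alpha$. Thus (19) is at most $\frac12\log2+[\Lambda_\beta(s^*)-R_0]^+$, and (18) is at most
$$\tfrac12\log2+\max\big\{m\mathbb E\psi(\alpha),\ m\mathbb E\psi(\beta)+\Lambda_\beta(s^*)-R_0\big\}\le R_{\rm s}+\tfrac12\log2.\qquad∎$$

### B. Converse Proof for Theorem 1

Fix a code with distortion $\bar D$, and drop the superscripts $n$. For random vectors in $\mathbb R^n$, write $\langle A,A'\rangle=\frac1n\mathbb E[A^TA']$, with norm $\|\cdot\|$, and $\operatorname{mmse}(A|\cdot)=\|A-\mathbb E[A|\cdot]\|^2$.

Let $S=(W,K,Y)$ be the decoder's view. Let $Y_t=X+\sqrt t\,G$, where $G$ is standard Gaussian and independent of everything else. Define
$$r=\frac1{mn}\sum_jI(\tilde X_j;W_j|X,K),\qquad u=\frac1m\sum_j\operatorname{mmse}(\tilde X_j|X,S),\tag{20}$$
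$$f(t)=\frac1nI(X;W|K,Y,Y_t),\qquad f(0)=0,\qquad f(\infty)=\frac1nI(X;W|K,Y).\tag{21}$$
Given $(X,K)$, the pairs $(\tilde X_j,W_j)$ are independent of each other and of all further measurements of $X$. Conditioning on more such observations therefore cannot increase the information that another one carries about $X$. In particular, $f$ is nondecreasing.

**Resampling an Encoder**: Choose $J$ uniformly from $\{1,\dots,m\}$ and a fresh standard Gaussian vector $N'$. Run encoder $J$ on $(X+N',K_J)$ with fresh private randomness, and call its output $W'$. We call $(J,W')$ a *probe*.

Let $\Phi$ be the decoder's estimate of measurement $J$ after $W_J$ has been replaced by $W'$. Then $\|X+N'-\Phi\|^2=\bar D$. Define the constant and linear parts of $\Phi$ by
$$b=\mathbb E[\Phi|X,S],\qquad B=\mathbb E[\Phi N'^T|X,S],\tag{22}$$
and put
$$e=\|X-b\|^2,\quad v=\|\Phi-b\|^2,\quad\tau=\tfrac1n\mathbb E\operatorname{tr}B,\quad\rho^2=\tfrac1n\mathbb E\operatorname{tr}(BB^T).\tag{23}$$
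The Cauchy–Schwarz and Bessel inequalities give $\tau^2\le\rho^2\le v$. By orthogonality,
$$\bar D=1+e-g,\qquad\text{where }g=2\tau-v.\tag{24}$$
Since $2\tau\le v/2+2$, we also have $v\le4+2(\bar D-1-e)$. If $\tau>0$, define
$$\theta=\tau^2/\rho^2,\qquad\lambda=\rho^2/v.\tag{25}$$
Both lie in $(0,1]$, and $g\le\tau^2/v=\theta\lambda$. The parameter $\theta$ is the normalized effective rank of $B$. The next lemma shows that a small effective rank costs rate.

**Lemma 2.** *We have $u\ge\exp(-2r)$. If $\tau>0$, then $\lambda<1$, $z:=1-u-\theta\lambda\ge0$, and*
$$\theta\psi(\lambda)+z/8\le r.\tag{26}$$

*Proof.* Condition on $(X,S)$, and rotate $N'$ and $\Phi-b$ so that $B$ becomes diagonal with entries $\rho_i\ge0$. In these coordinates, let $v_i$ be the variance of $\Phi_i$, and let $u_i$ be the MMSE of $N_i'$ given the probe. Put $\beta_i=\rho_i^2/v_i$, with $0/0=0$. Write $\bar{\mathbb E}$ for the average over $i$ and $(X,S)$.

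Linear estimation from $\Phi_i$ gives $u_i\le1-\beta_i$. Also $\bar{\mathbb E}u_i=u$. The $N_i'$ are independent standard Gaussian variables, so
$$r=\tfrac1nI(N';J,W'|X,S)\ge\bar{\mathbb E}\psi(1-u_i).$$
Convexity gives $u\ge\exp(-2r)$. Since $r<\infty$, we have $\beta_i<1$ almost surely, so $\lambda=\bar{\mathbb E}[v_i\beta_i]/v<1$. Cauchy–Schwarz gives $\tau^2\le v\bar{\mathbb E}\beta_i\le v(1-u)$, that is, $z\ge0$.

Let $q(x)=\psi(x)-x/8$, which is increasing. The series
$$\frac{2q(x)}x=\frac34+\frac x2+\frac{x^2}3+\frac{x^3}4+\cdots$$
has positive log-convex coefficients. By Kaluza's theorem [20], all nonconstant coefficients of the reciprocal of such a series are nonpositive. Hence $x/q(x)$ is concave on $[0,1)$. Cauchy–Schwarz, followed by Jensen's inequality with weights $v_i/v$, yields
$$\tau^2\le(\bar{\mathbb E}\rho_i)^2\le\bar{\mathbb E}q(\beta_i)\cdot\bar{\mathbb E}\frac{v_i\beta_i}{q(\beta_i)}\le\bar{\mathbb E}q(\beta_i)\cdot\frac{v\lambda}{q(\lambda)}.$$
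Therefore $r-(1-u)/8\ge\bar{\mathbb E}q(1-u_i)\ge\bar{\mathbb E}q(\beta_i)\ge\theta q(\lambda)$, which is (26). ∎

**Estimating the Remote Source**: Let $\mathcal U_\ell$ consist of $S$ and $\ell\ge0$ probes that are conditionally independent given $(X,S)$. Define
$$\eta_\ell(t)=\operatorname{mmse}(X|\mathcal U_\ell,Y_t)/t=\operatorname{mmse}(G|\mathcal U_\ell,Y_t).$$
For $\ell\geq1$, the mean of the $\ell$ copies of $\Phi$ is a function of $\mathcal U_\ell$. Its conditional mean given $(X,S)$ is $b$, and its squared distance from $b$ is $v/\ell$. For $\ell=0$ we can estimate $X$ by $\frac1m\sum_j\hat X_j$. These estimates give
$$\eta_\ell(t)\le\frac{e+v/\ell}t\quad(\ell\ge1),\qquad\eta_0(t)\le\frac{2\bar D+2}t.\tag{27}$$
The next bounds remain useful when $t$ is much smaller than $e$.

**Lemma 3.** *Let $\tau>0$ and $0<t\le1$. For $\ell\geq0$ and every square-integrable function $\bar\Phi$ of $\mathcal U_\ell$,*
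$$1-\eta_\ell(t)\ge\frac{\tau^2}{\rho^2+tv+\|\bar\Phi-b\|^2/t}.\tag{28}$$
*For $\ell\ge1$ and $\omega\in[0,1]$,*
$$\eta_\ell(t)\le(1-\omega)^2(1-\theta)+\frac{\omega^2e}t+\frac t\lambda+\frac{\max\{v,1/\lambda\}}{\ell t}.\tag{29}$$

*Proof.* Let $\phi(a,S)$ be the mean of $\Phi$, over $J$ and the private randomness, when the resampled encoder has input $a$. Let $b_t(y,S)$ be the mean of $\phi(y+\sqrt{1-t}\,N'',S)$ over a standard Gaussian $N''$. Then
$$\xi=\big(b_t(Y_t,S)-\bar\Phi\big)/\sqrt t$$
is a function of $(\mathcal U_\ell,Y_t)$.

Given $(X,S)$, expand $\phi(X+\cdot\,,S)$ in Hermite polynomials. Its constant part is $b$, its linear part has matrix $B$, and its nonconstant parts have total squared norm at most $v$. By Mehler's formula, $b_t(Y_t,S)$ is the same expansion evaluated at $G$, with the part of degree $k$ multiplied by $t^{k/2}$. Thus
$$\xi=\frac{b-\bar\Phi}{\sqrt t}+BG+\zeta,\qquad\|\zeta\|^2\le tv,\tag{30}$$
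where $\zeta$ contains only Hermite degrees at least two in $G$.

Since $G$ is independent of $(X,\mathcal U_\ell)$, the three terms are orthogonal and $\langle\xi,G\rangle=\tau$. Projecting $G$ onto $\xi$ proves (28).

For (29), let $\bar\Phi$ be the mean of the $\ell$ copies of $\Phi$, and put $a=\tau/\rho^2$. Estimate $G$ by $\omega(Y_t-\bar\Phi)/\sqrt t+(1-\omega)a\xi$. The error is
$$(1-\omega)(G-aBG)-(1-\omega)a\zeta-\omega\frac{X-b}{\sqrt t}-\big(\omega+(1-\omega)a\big)\frac{b-\bar\Phi}{\sqrt t}.$$
These four terms are orthogonal. Now use $\|G-aBG\|^2=1-\theta$ and $a^2v=\theta/\lambda\le1/\lambda$. ∎

**Summing over Resolutions**: Eve does not observe the probes, so we must bound the information that they add.

**Lemma 4.** *For $0\le t'<t''\le\infty$ and $\ell\ge0$,*
$$\Big(1+\frac\ell m\Big)f(t'')\ge f(t')+\frac12\int_{t'}^{t''}\Big(\frac{s_y}{s_y+t}-\eta_\ell(t)\Big)\frac{dt}t.\tag{31}$$

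*Proof.* Put $f_\ell(t)=\frac1nI(X;\mathcal U_\ell|K,Y,Y_t)$, and let $W_{-j}$ denote all messages except $W_j$. By conditional independence given $(X,K)$,
$$\begin{aligned}n\big(f_\ell(t)-f(t)\big)&\le\ell\,I(X;J,W'|S,Y_t)\\&\le\frac\ell m\sum_jI(X;W_j|W_{-j},K,Y,Y_t)\\&\le\frac\ell m\sum_jI(X;W_j|W_1,\dots,W_{j-1},K,Y,Y_t)=\frac\ell m\,nf(t).\end{aligned}$$
Hence $f\le f_\ell\le(1+\ell/m)f$. Moreover,
$$nf_\ell(t)=I(X;\mathcal U_\ell|K,Y)+I(X;Y_t|\mathcal U_\ell)-I(X;Y_t|Y).$$
The I-MMSE relation [16] states that $\frac{d}{d\gamma}I(X;Y_{1/\gamma}|\cdot)=\frac n2\operatorname{mmse}(X|\cdot\,,Y_{1/\gamma})$. It gives $2tf_\ell'(t)=s_y/(s_y+t)-\eta_\ell(t)$, and integration proves (31). ∎

We use fewer probes at coarser resolutions. Given $t_0\ge1/m$, set $t_k=4^kt_0$ and $\ell_k=\lfloor2^{-k}m\rfloor$. For $t\ge t_k$,
$$\frac1{\max\{\ell_k,1\}\,t}\le\frac2{mt_0}\sqrt{\frac{t_0}t}.\tag{32}$$

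Suppose that $1-\eta_{\ell_k}(t)\ge\chi(t)-\varepsilon(t)$ on each $[t_k,t_{k+1}]$, for $t$ up to some $\bar t$, where $0\le\chi\le1$ and $\varepsilon\ge0$. Put
$$f^*(t)=\frac12\int_{t_0}^t\chi(x)\frac{dx}x,\qquad\kappa(t)=[f^*(t)-f(t)]^+.$$
Then, whenever $t_i\le\bar t$,
$$\kappa(\bar t)\le\kappa(t_i)+\sum_{k\ge i}(k+1)2^{-k}\log2+\frac12\int_{t_i}^{\bar t}\Big(\varepsilon(t)+\frac t{s_y}\Big)\frac{dt}t.\tag{33}$$
To see this, apply (31) on each successive interval, using $s_y/(s_y+t)\ge1-t/s_y$. At the right endpoint $t''$, either $\kappa(t'')=0$, or $f(t'')\le f^*(t'')\le(k+1)\log2$. In the latter case the probes cost at most $(k+1)2^{-k}\log2$.

We record one choice of $\chi$. If $\tau>0$ and $t_0=1/(m\lambda)$, then $\ell_k\ge1$ whenever $t_k\le1$. For $t\in[t_k,t_{k+1}]$ with $t\le1$, (28) and (32) give
$$1-\eta_{\ell_k}(t)\ge\frac\theta{1+t/\lambda+1/(\lambda\ell_kt)}\ge\theta-\frac t\lambda-2\sqrt{\frac{t_0}t}.\tag{34}$$

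We can now compare an arbitrary code with a Gaussian scheme.

**Lemma 5.** *There is a $\beta$ with at most two values such that*
$$\Delta_\beta\le\bar D,\qquad\mathbb E\psi(\beta)\le r,\qquad\Lambda_\beta(s)\le f(s)+15\quad\text{for all }s\le s_y.\tag{35}$$

*Proof.* Put $\bar\beta=1-\exp(-2r)$. We first show that $\Delta_{\bar\beta}\le\bar D$, by the covariance comparison of [12].

Let $\Sigma$ and $\Gamma$ be the time-averaged $m\times m$ MMSE matrices of $\tilde X$ given $S$ and given $(X,S)$. Then $\Gamma$ is diagonal, $\Sigma\succeq\Gamma\succ0$, and $\operatorname{tr}\Gamma=mu$. Put $\nu=m+1/s_y$. Up to a function of $Y$, the source $X$ equals $\nu^{-1}\sum_j\tilde X_j$ plus noise of variance $1/\nu$ that is independent of $(\tilde X,S)$. Linear estimation therefore gives
$$\Gamma\preceq(\Sigma^{-1}+\nu^{-1}\mathbf1\mathbf1^T)^{-1}.$$
Inverting, we find $mu<\nu$ and $\Sigma\succeq\Gamma+\Gamma\mathbf1\mathbf1^T\Gamma/(\nu-mu)$. Taking traces and using $u\ge1-\bar\beta$ gives
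$$\bar D\ge u+\frac{u^2}{\nu-mu}\ge\Delta_{\bar\beta}.$$

If $r=0$, take $\beta=0$. Otherwise put
$$d_1=\max\{e,\bar D-1\},\qquad\beta_0=\min\Big\{\bar\beta,\frac2{md_1}\Big\},\qquad d=\frac1{m\beta_0}.$$
Then $d\ge\max\{d_1/2,1/m\}$. From (27) and $v\le4+2(\bar D-1-e)$, we obtain for all $\ell\geq0$
$$\eta_\ell(t)\le\frac{4d}t+\frac4{\max\{\ell,1\}\,t}.\tag{36}$$
There are three cases.

*Case 1: $\beta_0=\bar\beta$.* Take $\beta=\beta_0$ and $t_0=d$. The distortion bound was just proved.

*Case 2: $\beta_0<\bar\beta$ and $g\le e/2$.* Here $d=d_1/2\le\bar D-1$ by (24). Take $\beta=\beta_0$ and $t_0=d$. Then $\Delta_\beta\le1+d\le\bar D$.

*Case 3: $\beta_0<\bar\beta$ and $g>e/2$.* Here $\tau>0$ and $d=e/2<g\le\theta\lambda\le\lambda$. Let $\beta_1$ be the largest number in $[\beta_0,\max\{\beta_0,\lambda\}]$ for which
$$\theta\psi(\beta_1)+(1-\theta)\psi(\beta_0)\le r.$$
Let $\beta$ equal $\beta_1$ with probability $\theta$ and $\beta_0$ otherwise. Take $t_0=1/(m\max\{\beta_0,\lambda\})$.

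We claim that $\mathbb E\beta\ge\theta\lambda$. This is clear if $\beta_1\ge\lambda$. Otherwise the rate constraint is tight and $\beta<\lambda$. Lemma 2 and the monotonicity of $\psi(x)/x$ then give
$$\theta\psi(\lambda)\le r=\mathbb E\psi(\beta)\le\mathbb E\beta\cdot\psi(\lambda)/\lambda,$$
which proves the claim. Consequently $\Delta_\beta\le1-\theta\lambda+d\le1-g+e/2\le\bar D$.

In all cases $\mathbb E\psi(\beta)\le r$. Choose $\chi=\theta$ on $[t_0,d)$, an interval that is empty unless Case 3 holds with $\lambda>\beta_0$, and choose $\chi=1$ on $[d,\infty)$. Set $f^*=0$ below $t_0$. Since $\log(1+x)\le\log^+x+\log2$, we have $\Lambda_\beta(s)\le f^*(s)+\frac12\log2$.

By (32), (34), and (36), the hypothesis of (33) holds with
$$\varepsilon(t)=8\sqrt{t_0/t}+\begin{cases}t/d,&t<d,\\4d/t,&t\ge d.\end{cases}$$
Apply (33) with $i=0$ and $\bar t=s\le s_y$. It gives $\kappa(s)\le4\log2+\frac12(16+1+4+1)$. Finally, $11+\frac92\log2<15$. ∎

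It remains to pass from the decoder's side information to Eve's. Let $T_s$ be a further Gaussian measurement of $X$ with residual variance $s$ per letter, and put $\iota(s)=\frac1nI(X;W|T_s)$. This depends on $T_s$ only through $s$.

**Lemma 6.** *The function $\iota(s)$ is nondecreasing, and $(\exp(2\iota(s))-1)/s$ is nonincreasing. Moreover, $n\iota(s)\le s\,I(\tilde X;W|X)$.*

*Proof.* The first claim follows from conditional independence given $X$. For the others we use the conditional entropy power inequality [21]: adding independent white Gaussian noise of variance $t$ increases the conditional entropy power by at least $t$.

For $s_1<s_2$, realize $T_{s_1}$ as $(T_{s_2},Y_t)$ with $1/t=1/s_1-1/s_2$. Then $n\iota(s_1)=n\iota(s_2)-I(Y_t;W|T_{s_2})$. The inequality, applied to $Y_t$ given $(W,T_{s_2})$, yields
$$\exp(2\iota(s_1))-1\ge\frac t{s_2+t}\big(\exp(2\iota(s_2))-1\big),\qquad\frac t{s_2+t}=\frac{s_1}{s_2}.$$

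Next put $x_j=\frac1nI(X;W_j|T_s)$ and $y_j=\frac1nI(\tilde X_j;W_j|X)$, so that $x_j+y_j=\frac1nI(\tilde X_j;W_j|T_s)$. Up to a function of $T_s$, the source $X$ equals $\frac s{1+s}\tilde X_j$ plus independent noise of variance $\frac s{1+s}$. The inequality gives $\exp(2x_j)\le1+s(1-\exp(-2y_j))$, so $x_j\le sy_j$. The keys are independent, so the pairs $(\tilde X_j,W_j)$ are independent given $X$. Hence $\iota(s)\le\sum_jx_j$ and $n\sum_jy_j=I(\tilde X;W|X)$. ∎

Now suppose that the code satisfies (2)–(5), and take $\beta$ from Lemma 5.

**Communication Rate**: We have
$$R_{\rm w}+\delta\ge\tfrac1nI(\tilde X;W|K,Y)=mr+f(\infty)\ge m\mathbb E\psi(\beta)+\Lambda_\beta(s_y)-15.\tag{37}$$

**Privacy Leakage Rate**: For $s\le s_y$, the measurement $T_s$ is equivalent to $(Y,Y_t)$ for some $t\ge s$. Thus $I(X;W|K,T_s)\ge nf(s)$. Since the key has entropy at most $n(R_0+\delta)$,
$$\iota(s^*)\ge f(s^*)-R_0-\delta.$$
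If $s^*\le s_z$, then $\iota(s_z)\ge\iota(s^*)$. Otherwise $s^*R_{\rm s}\le1$, and Lemma 6 with $I(\tilde X;W|X)\le I(\tilde X;W|Z)$ gives $\iota(s^*)\le1+P\delta$. In both cases $\iota(s_z)\ge\iota(s^*)-1-P\delta$. Therefore
$$R_\ell\ge\Lambda_\beta(s^*)-R_0-16-(P+2)\delta.\tag{38}$$

**Secrecy Leakage Rate**: For every $s$, we have $I(\tilde X;W|T_s)=n\iota(s)+I(\tilde X;W|X)$. Replacing $Z$ by $T_{s^*}$ thus changes both leakages by the same amount. Also $I(\tilde X;W|T_{s^*})\ge n(mr+f(s^*))-H(K)$. Hence
$$R_{\rm s}\ge m\mathbb E\psi(\beta)+\Lambda_\beta(s^*)-R_0-16-(P+2)\delta.\tag{39}$$

Let $\delta\to0$ along a subsequence on which the two atoms of $\beta$ and their probabilities converge. By (37), an atom that tends to $1$ has vanishing probability and can be dropped. Increasing $R_{\rm s}$ by 16 cannot increase $s^*$, so part (b) follows. ∎

## VI. Proof for Theorem 2

### A. Achievability Proof for Theorem 2

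For $D>1$, take the constant $\beta=\beta_0$ with $m\beta_0=[1/(D-1)-1/s_y]^+$. Then $\Delta_\beta\le D$, the sum rate is bounded, and $\Lambda_\beta(s_y)=L_m$.

For $D<1$, put $x=c_*\log m$ and $\beta_0=x/m$. Choose $(\theta,\lambda)$ near $(\theta_*,\lambda_*)$ to solve
$$\theta\lambda=1-D+\frac{1-\theta_*}x+m^{-1/2},\qquad\theta\psi(\lambda)=R-m^{-1/2}.$$
By the inverse function theorem,
$$\theta=\theta_*+c_*(1-\theta_*)/x+O(x^{-2}),\qquad\lambda=\lambda_*+O(1/x).$$
Let $\beta$ equal $\lambda$ with probability $\theta$ and $\beta_0$ otherwise. For large $m$, the sum rate is at most $mR$, and
$$\Delta_\beta\le1-\theta\lambda+\frac1{m\lambda}+\frac{1-\theta}x\le D.$$
Furthermore,
$$\Lambda_\beta(s_y)=\frac\theta2\log(\lambda s_ym)+\frac{1-\theta}2\log(s_yx)+o(1)=L_m+o(1).$$

In either case, write $L=\Lambda_\beta(s_y)$. With a constant first-layer parameter $\alpha\le\beta_0$, Lemma 1 gives the privacy leakage
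$$\Lambda_\alpha(s_z)+[L-\Lambda_\alpha(s_y)-R_0]^+.$$
If $s_z\ge s_y$, take $\alpha=0$. If $s_z<s_y$, choose $\alpha$ with $\Lambda_\alpha(s_y)=[L-R_0]^+$ when this is possible. Both choices give exactly $\Psi([L-R_0]^+)$, which is zero for $R_0\ge L$.

The remaining case occurs only for $D<1$ and $L-R_0>\frac12\log(1+s_yx)$. There, $\alpha=\beta_0$ gives
$$L-R_0+\tfrac12\log(s_z/s_y)+o(1)=\Psi(L-R_0)+o(1).$$
Since $0\le\Psi'\le1$, we may replace $L$ by $L_m$ throughout, at a cost of $o(1)$. ∎

### B. Converse Proof for Theorem 2

For each $m$, take any code that satisfies Definition 1 with $\delta=1/m$. Then $r\le R+1/m$ and $\bar D\le D+1/m$. We prove that, whatever the key rates,
$$f(\infty)\ge L_m-o(1).\tag{40}$$
This suffices. Indeed, $\iota(s_y)\ge f(\infty)-R_0-\delta$, and Lemma 6 gives $\iota(s_z)\ge\Psi(\iota(s_y))$. Since $\min\{1,s_z/s_y\}\le\Psi'\le1$, both claims of the theorem follow. In proving (40), we may restrict to a subsequence on which $f(\infty)\le L_m$.

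Suppose that $g$ is bounded below by a positive constant. Then so are $\theta,\lambda,\tau,\rho$, and $v$. Use (33) and (34) with $t_0=1/(m\lambda)$ and $\chi=\theta$, so that $f^*(t)=\frac\theta2\log(m\lambda t)$. For $t_i\le t\le1$,
$$\kappa(t)\le\kappa(t_i)+O\big((i+1)2^{-i}\big)+O(t).\tag{41}$$
Taking $i=0$ and $t=1$ gives
$$f(\infty)\ge\frac\theta2\log m-O(1).\tag{42}$$

**Distortion Above the Noise Variance**: For $D>1$, $L_m$ is bounded, so (42) forces $\limsup g\le0$. By (24), $e\le D-1+o(1)$, and $v$ is bounded. Take $\ell=\lceil\sqrt m\rceil$. The proof of Lemma 4 and the Gaussian maximum entropy bound give
$$\Big(1+\frac\ell m\Big)f(\infty)\ge f_\ell(\infty)\ge\frac12\log^+\frac{s_y}{e+v/\ell}.$$
This proves (40).

**Parameters of Nearly Optimal Codes**: From now on $D<1$. By (24),
$$\theta\lambda\ge g\ge\theta_*\lambda_*+e-1/m,$$
so (41) and (42) apply. In particular, $\theta\le\theta_*+o(1)$. In (26), bound $\psi(\lambda)$ below by its tangent at $\lambda_*$. Using (13), we obtain
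$$\frac{\theta-\theta_*}{c_*}\ge(\theta\lambda-\theta_*\lambda_*)+\frac{1-\lambda_*}4\,z-O(1/m).$$
It follows that
$$\theta\to\theta_*,\quad\lambda\to\lambda_*,\quad e\to0,\quad\bar D-u\to0,\quad\theta-\theta_*\ge c_*e-O(1/m).\tag{43}$$
The fourth assertion uses $z\to0$ and $u\le\bar D\le D+1/m$. It says that revealing $X$ would hardly improve the decoder's estimates.

**Fine Resolutions**: We show that $\kappa(t_i)\to0$ for every fixed $i$. Probes are too costly in this range, so we use the original messages instead.

Choose $\epsilon\to0$ such that $\epsilon m$ is a positive integer and $\epsilon^2\ge\bar D-u$. Give the decoder $\gamma$ additional independent measurements of $X$, each with unit noise variance. Let $\mu_j(\gamma)$ be the resulting MMSE of $\tilde X_j$, and let $\mu(\gamma)$ be its average over $j$. Since $u\le\mu(\gamma)\le\bar D$, some $\gamma\in\{1,\dots,\epsilon m\}$ satisfies
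$$\mu(\gamma-1)-\mu(\gamma)\le\epsilon/m.\tag{44}$$

Consider the same encoders with this improved side information and the MMSE decoder. Mark the quantities of this new code by a superscript $\circ$. Thus $1/s_y^\circ=1/s_y+\gamma$ and $f^\circ\le f$.

By orthogonality, $\Phi$ and $\Phi^\circ$ are both within distance $\epsilon$ of $\mathbb E[X+N'|X,K,J,W']$. Now $\tau$ is the inner product of $\Phi$ with $N'$, while $\rho$ and $\sqrt v$ are norms of orthogonal projections of $\Phi$. These quantities do not change if the additional measurements are included in the conditioning in (22). Hence $\tau^\circ,\rho^\circ,v^\circ$ differ from $\tau,\rho,v$ by $o(1)$.

Put $\bar\Phi=\frac1m\sum_j\hat X_j^\circ$. We bound $\|\bar\Phi-b^\circ\|$ by an Efron–Stein decomposition [22]. Let $\Pi_j$ subtract the conditional mean over $W_j$, with $X$ and the rest of $S^\circ$ held fixed. The $\Pi_j$ are commuting orthogonal projections. They satisfy
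$$\bar\Phi-b^\circ=\frac1m\sum_j\Pi_j\hat X_j^\circ,\qquad\sum_j\|\Pi_j\hat X_j^\circ\|^2\le mv^\circ.$$
For $k\ne j$,
$$\langle\Pi_k\hat X_k^\circ,\Pi_j\hat X_j^\circ\rangle=\langle\Pi_j\Pi_k\hat X_k^\circ,\Pi_k\Pi_j\hat X_j^\circ\rangle\le\tfrac12\big(\|\Pi_j\hat X_k^\circ\|^2+\|\Pi_k\hat X_j^\circ\|^2\big).$$
Moreover,
$$\|\Pi_k\hat X_j^\circ\|^2\overset{(a)}\le\operatorname{mmse}(\tilde X_j|S^\circ\setminus W_k)-\mu_j(\gamma)\overset{(b)}\le\mu_j(\gamma-1)-\mu_j(\gamma).$$
Step $(a)$ holds because $\Pi_k$ annihilates $\mathbb E[\tilde X_j|S^\circ\setminus W_k]$. Step $(b)$ holds because one additional measurement and $K_k$ suffice to simulate $W_k$. Summing and using (44), we obtain
$$\|\bar\Phi-b^\circ\|^2\le(v^\circ+\epsilon)/m.$$

Apply (28) to the new code with $\ell=0$. Uniformly for $0<t\le t_i$,
$$1-\eta_0^\circ(t)\ge(1-o(1))\frac{\tau^2}{\rho^2+v/(mt)}=(1-o(1))\frac{\theta t}{t+t_0}.$$
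Since $t_i/s_y^\circ\to0$, Lemma 4 gives
$$f(t_i)\ge f^\circ(t_i)\ge\frac\theta2\log(1+4^i)-o(1),$$
so $\kappa(t_i)\to0$.

Put $\bar t=m^{-1/2}$. In (41), let $m\to\infty$ and then $i\to\infty$. We conclude that
$$f(\bar t)\ge\frac\theta2\log(m\lambda\bar t)-o(1).\tag{45}$$

**Coarse Resolutions**: Put $\ell=\lceil m^{3/4}\rceil$ and $d=e/(1-\theta)+\bar t$, so that $d\to0$. For $t\le\sqrt d$, use (29) with $\omega=t/(d+t)$ to obtain
$$\eta_\ell(t)\le(1-\theta)\frac d{d+t}+O\Big(t+\frac1{\ell t}\Big).$$
For $t>\sqrt d$, use (27). Since $\ell\bar t\to\infty$, these bounds give
$$\int_{\bar t}^\infty\eta_\ell(t)\frac{dt}t\le(1-\theta)\log(1+d/\bar t)+o(1).$$

Apply Lemma 4 on $[\bar t,\infty]$. The probes cost $(\ell/m)f(\infty)\le(\ell/m)L_m=o(1)$. With $d'=d+\bar t$, (45) yields
$$f(\infty)\ge\frac\theta2\log(\lambda s_ym)+\frac{1-\theta}2\log\frac{s_y}{d'}-o(1).\tag{46}$$

By (43), $\theta-\theta_*\ge c_*(1-\theta)d'-O(\bar t)$. Put $x=c_*d'\log m$ and subtract (14) from (46):
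$$f(\infty)-L_m\ge\frac{1-\theta_*}2\Big[(1-o(1))\,x\,\frac{\log(md')}{\log m}-1-\log x\Big]-o(1).$$
The left side is nonpositive. The ratio of logarithms is at least $1/2$, because $d'\ge m^{-1/2}$. Hence $x$ is bounded away from zero and infinity, and the ratio tends to one. Finally, $x-1-\log x\ge0$ proves (40). ∎
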